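\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\semcoup}{\mathcal{SC}}
\newcommand{\dsgwp}{d_{\mathrm{srGW},p}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Existence of Semi-Relaxed\\ Gromov-Wasserstein Monge Maps Using Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Multidimensional scaling places each point of a finite dataset in a target space so that pairwise distances change as little as possible. The semi-relaxed Gromov-Wasserstein (srGW) problem also allows each point to be spread out over the target. Clark, Needham and Weighill proved that this freedom gains nothing: for a proper target with a cocompact isometric group action, some function is optimal, and for finite exponents every optimizer is a function. We give a short proof of their full theorem. If a location is sampled independently for each data point, then the cost of the spread-out embedding equals the expected cost of the sampled function plus a nonnegative term, which vanishes only when nothing was spread out. This reduces the theorem to one application of the extreme value theorem.
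\end{abstract}

\section{Introduction}\label{sec:intro}

In dimension reduction, one represents a dataset $X=\{x_1,\ldots,x_n\}$ with metric $d_X$ by points of a simpler space $(Y,d_Y)$, such as a plane or a sphere. \define{Metric multidimensional scaling (MDS)} chooses these points by solving
\begin{equation}\label{eqn:MDS}
\min_{f:X\to Y}\ \sum_{i,j=1}^n \big(d_X(x_i,x_j)-d_Y(f(x_i),f(x_j))\big)^2 .
\end{equation}
Optimal transport suggests a relaxation in which each $x_i$ is sent to a probability measure on $Y$. This leads to the semi-relaxed Gromov-Wasserstein problem~\cite{vincent}. The main theorem of Clark, Needham and Weighill~\cite[Theorem 2]{clark} says that, for a large class of targets, the relaxed problem has an optimal solution given by a function. In particular, it contains \eqref{eqn:MDS} as a special case.

Their proof turns a relaxed solution into a function one point at a time. Each step solves an auxiliary minimization problem over $Y$, and much of the work goes into showing that this problem has a solution and that the step does not raise the cost. The purpose of this note is to replace that procedure with a single average.

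\paragraph{Contributions.} The theorem belongs to~\cite{clark}, and our contribution is a simpler route to it.

\begin{itemize}[leftmargin=*]
\item We prove the theorem under its original hypotheses, for all $p\in[1,\infty]$, including the description of all optimizers for $p<\infty$ (Theorem~\ref{thm:monge}). The key step is an exact identity (Lemma~\ref{lem:average}), obtained by comparing two finite sums term by term. It removes the iteration, the auxiliary minimization problems, and the moment and growth estimates needed to solve them.

\item From the same identity, we read off a quantitative statement: a nearly optimal relaxed solution is close to a nearly optimal function (Corollary~\ref{cor:rounding}).
\end{itemize}

\section{Semi-Relaxed Gromov-Wasserstein Distance and Independent Sampling}\label{sec:srgw}

\paragraph{Semi-Relaxed GW Distances.} We use the conventions of~\cite{clark}, which build on~\cite{memoli,vincent}. A \define{metric measure space (mm-space)} $(X,d_X,\mu_X)$ is a complete separable metric space with a Borel probability measure. Throughout, the target $(Y,d_Y)$ is a nonempty separable metric space.

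\begin{Definition}[Semi-Relaxed Gromov-Wasserstein Distance]
Write $\semcoup(\mu_X,Y)$ for the set of \define{semi-couplings}, meaning Borel probability measures on $X\times Y$ with first marginal $\mu_X$. The \define{$p$-distortion} of a semi-coupling $\gamma$ is
\begin{align*}
\dis_p(\gamma)&=\frac12\left(\iint |d_X(x,x')-d_Y(y,y')|^p\,d\gamma(x,y)\,d\gamma(x',y')\right)^{1/p}\qquad (1\le p<\infty),\\
\dis_\infty(\gamma)&=\frac12\,\sup_{(x,y),(x',y')\in\supp(\gamma)}|d_X(x,x')-d_Y(y,y')|,
\end{align*}
and the \define{srGW $p$-distance} is
\[
\dsgwp(X,Y)=\inf_{\gamma\in\semcoup(\mu_X,Y)}\dis_p(\gamma).
\]
\end{Definition}

\paragraph{Monge Maps.} When $X$ is finite, each function $f:X\to Y$ \define{induces} the semi-coupling
\[
\mu_f=\sum_{x\in X}\mu_X(x)\,\delta_{(x,f(x))},
\]
and $f$ is a \define{Monge map} if $\mu_f$ attains the infimum above. The space $Y$ is \define{proper} if its closed balls are compact, in which case it is automatically separable. A group $G$ acts \define{cocompactly} on $Y$ if some compact set $K\subseteq Y$ meets every orbit.

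\begin{Theorem}[Existence of Monge Maps; Clark, Needham and Weighill]\label{thm:monge}
Suppose that $X$ is a finite mm-space whose measure has full support, and that $Y$ is a proper metric space on which a group $G$ acts cocompactly by isometries. For each $p\in[1,\infty]$, some function $f:X\to Y$ satisfies
\[
\dis_p(\mu_f)=\dsgwp(X,Y).
\]
When $p<\infty$, every semi-coupling attaining this value is induced by a function.
\end{Theorem}

Appendix~\ref{sec:proof_monge} contains the complete proof. The idea is to read a semi-coupling $\gamma$ as a recipe for a random function $F$, whose values are drawn independently from the measures that $\gamma$ assigns to the points of $X$. On average, a pair of distinct points costs exactly as much under $F$ as under $\gamma$. A point paired with itself costs nothing under $F$, but has positive cost under $\gamma$ if its mass is split. Hence $\gamma$ cannot beat the best function, and it can only tie if it splits no mass.

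\begin{Remark}[Role of the Hypotheses]
Properness and cocompactness serve only to produce a best function. The comparison between semi-couplings and functions works for every separable $Y$. Some assumption on $Y$ is needed for a best function to exist; see~\cite[Example 5]{clark}.
\end{Remark}

\begin{Example}
The last assertion of Theorem~\ref{thm:monge} fails for $p=\infty$. Let $X$ have three points of equal mass and let $Y$ have two points, with all nonzero distances equal to $1$. The support of any semi-coupling contains two pairs $(x,y)$ and $(x',y)$ with $x\ne x'$. Thus every semi-coupling has $\infty$-distortion $1/2$ and is optimal.
\end{Example}

Sampling also measures how much is gained by passing to a function. The following is proved in Appendix~\ref{sec:proof_rounding}.

\begin{Corollary}[Quantitative Rounding]\label{cor:rounding}
Let $X$ be a finite mm-space with $m=\min_{x}\mu_X(x)>0$, let $Y$ be separable, and let $p\in[1,\infty)$. For every $\gamma\in\semcoup(\mu_X,Y)$, there is a function $h:X\to Y$ with
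\[
\dis_p(\mu_h)^p+\frac{m}{2^p}\int d_Y(h(x),y)^p\,d\gamma(x,y)\ \le\ \dis_p(\gamma)^p .
\]
\end{Corollary}

In particular, if $\dis_p(\gamma)^p$ is within $\epsilon$ of $\dsgwp(X,Y)^p$, then so is $\dis_p(\mu_h)^p$, and the integral is at most $2^p\epsilon/m$.

\paragraph{Related Work.} The closest work is the original proof in~\cite[Appendix A]{clark}, which is the only earlier proof of the theorem in this generality that we know of. We retain three of its ideas: strictness comes from pairing a point with itself, the group moves competing functions into a compact set, and for $p=\infty$ one can select a function from the support. Our compactness step is more direct, since it moves just one value of the function into $K$. This makes the $p$-diameter comparison and the Lebesgue number used there unnecessary.

Independent sampling is a standard way to round fractional solutions in combinatorial optimization; see Raghavan and Thompson~\cite{raghavan}. The nearest instance of the principle used here is the theorem of Ravikumar and Lafferty~\cite{ravikumar} that the quadratic programming relaxation of a pairwise labeling problem with finitely many labels is tight. Their relaxed objective is the expected value of a labeling drawn from a product distribution. Lemma~\ref{lem:average} identifies the srGW objective as one of this kind plus a nonnegative diagonal term. From this viewpoint, the point-by-point procedure of~\cite{clark} is a derandomization by the method of conditional expectations~\cite{alon}, which an existence proof can skip.

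Several other papers study deterministic solutions of related problems. Murray and Pickarski~\cite{murray} allow general source measures on Euclidean space, with Euclidean targets, and use localized perturbations to show that optimal plans are deterministic for certain classes of costs. Dufour, Naepels and Santoro~\cite{dufour} adapt that method to block models for networks and bound the loss from assigning each node to its heaviest block. Van Assel et al.~\cite{vanassel} express spectral dimension reduction methods as Gromov-Wasserstein problems. The proofs below do not rely on any of the results cited in this discussion.

\appendix

\section{Proofs}\label{app:proofs}

Write $X=\{x_1,\ldots,x_n\}$, $m_i=\mu_X(x_i)>0$ and $d_{ij}=d_X(x_i,x_j)$. Each semi-coupling has the form $\gamma=\sum_i m_i\,\delta_{x_i}\otimes\gamma_i$, where $\gamma_i(B)=\gamma(\{x_i\}\times B)/m_i$ is a probability measure on $Y$. Since $Y$ is separable, $d_Y$ is measurable for the product $\sigma$-algebra and $\supp(\gamma)$ has full measure.

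\subsection{Proof of Theorem \ref{thm:monge}}\label{sec:proof_monge}

We start with the identity.

\begin{Lemma}\label{lem:average}
Let $p\in[1,\infty)$ and $\gamma\in\semcoup(\mu_X,Y)$. Let $F:X\to Y$ be a random function whose values $F(x_1),\ldots,F(x_n)$ are independent, with laws $\gamma_1,\ldots,\gamma_n$. Then, as an equality in $[0,\infty]$,
\begin{equation}\label{eqn:identity}
\dis_p(\gamma)^p=\E\big[\dis_p(\mu_F)^p\big]+2^{-p}\sum_{i=1}^n m_i^2\iint d_Y(y,y')^p\,d\gamma_i(y)\,d\gamma_i(y').
\end{equation}
\end{Lemma}

\begin{proof}
By the definition of distortion,
\begin{align*}
\dis_p(\gamma)^p&=2^{-p}\sum_{i,j}m_im_j\iint\big|d_{ij}-d_Y(y,y')\big|^p\,d\gamma_i(y)\,d\gamma_j(y'),\\
\E\big[\dis_p(\mu_F)^p\big]&=2^{-p}\sum_{i,j}m_im_j\,\E\,\big|d_{ij}-d_Y(F(x_i),F(x_j))\big|^p .
\end{align*}
The terms with $i\ne j$ agree, because $(F(x_i),F(x_j))$ has law $\gamma_i\otimes\gamma_j$. Since $d_{ii}=0$, the terms with $i=j$ vanish in the second line, and in the first line they give the last term of \eqref{eqn:identity}.
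\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monge}]
\emph{A best function.} For $h:X\to Y$, put $D(h)=\dis_p(\mu_h)$. This is half of a weighted $\ell^p$ norm of the finitely many numbers $d_{ij}-d_Y(h(x_i),h(x_j))$, so $D$ is finite, continuous and $G$-invariant on $Y^X=Y^n$. Let $c$ be any value of $D$, let $K$ be a compact set meeting every orbit, and consider the closed set
\[
S=\{h\in Y^X \mid h(x_1)\in K,\ D(h)\le c\}.
\]
Every $h$ with $D(h)\le c$ has a translate in $S$, so $S$ is nonempty and $\inf_S D=\inf_{Y^X}D$. For $h\in S$, keeping only the $(1,i)$ term of the norm gives
\[
d_Y(h(x_1),h(x_i))\le d_{1i}+2c\,(m_1m_i)^{-1/p},
\]
where $1/\infty=0$. Thus $S$ is bounded, and hence compact because $Y$ is proper. It follows that $D$ attains its minimum over $Y^X$ at some $f$. We now compare $\mu_f$ with an arbitrary $\gamma\in\semcoup(\mu_X,Y)$.

\smallskip
\emph{The case $p<\infty$.} Every outcome of $F$ satisfies $D(F)\ge D(f)$, so Lemma~\ref{lem:average} gives
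\[
\dis_p(\gamma)^p\ \ge\ D(f)^p+2^{-p}\sum_{i=1}^n m_i^2\iint d_Y(y,y')^p\,d\gamma_i(y)\,d\gamma_i(y').
\]
Hence $\mu_f$ is optimal. If $\dis_p(\gamma)=D(f)$, then each double integral is zero. For each $i$, there is then a point $y_i$ with $\int d_Y(y,y_i)^p\,d\gamma_i(y)=0$, which means that $\gamma_i=\delta_{y_i}$. So $\gamma$ is induced by the function $x_i\mapsto y_i$.

\smallskip
\emph{The case $p=\infty$.} Each fiber $\{x_i\}\times Y$ has positive mass, so it contains a point $(x_i,h(x_i))$ of $\supp(\gamma)$. The resulting function $h$ has $\supp(\mu_h)\subseteq\supp(\gamma)$, and therefore $\dis_\infty(\gamma)\ge D(h)\ge D(f)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rounding}}\label{sec:proof_rounding}

\begin{proof}
By Lemma~\ref{lem:average}, the nonnegative random variable
\[
\dis_p(\mu_F)^p+2^{-p}\sum_{i=1}^n m_i^2\int d_Y(F(x_i),y)^p\,d\gamma_i(y)
\]
has mean $\dis_p(\gamma)^p$. Choose an outcome $h$ of $F$ at which it is at most its mean. The claim follows from $m_i^2\ge m\,m_i$ and $\gamma=\sum_i m_i\,\delta_{x_i}\otimes\gamma_i$.
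\end{proof}

\end{document}
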